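# The Critical Augmentation Parameter of Proximal ADMM for SCAD-Penalized $L^k$-Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized $L^k$-quantile regression is computed at scale by a proximal alternating direction method of multipliers (ADMM). With the SCAD penalty and $k<2$, the problem is nonconvex and neither block has a Lipschitz gradient, so the standard convergence theory does not apply. We show that convergence for all responses is governed by one number, the largest norm $\chi$ of the inverse of a nonsingular square submatrix of the design $X$. Let $a$ be the SCAD shape parameter, $\mu$ the augmentation parameter and $\zeta\ge\|X\|^2$ the proximal constant. Suppose that $1<k\le2$ and that the objective, which may contain a fixed linear correction, is bounded below. If
$$\mu\ge\{1+C_0(\zeta\chi^2)^{-1/6}\}\,\chi^2/(a-1),$$
with $C_0$ universal, the unmodified algorithm converges to a stationary point for every response and every initial value. The same holds for $k=1$ without a correction. For $1<k<2$ and every nonzero design, convergence fails on some instances just below $\chi^2/(a-1)$. The threshold is therefore asymptotically exact as $\zeta\chi^2\to\infty$. The upper bound comes from a theorem on stationarity residuals for general separable convex losses. For $\mu\zeta$ above a constant multiple of $1/(a-1)$, we also bound the long-run mean squared residual independently of $\chi$.

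## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) and expectile regression (Newey and Powell, 1987) describe features of a conditional distribution beyond its mean. The $L^k$-quantile loss interpolates between them. For variable selection, it can be combined with the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001). For large or distributed data, such estimators are often computed by proximal ADMM (Gu et al., 2018), whose steps are matrix–vector products and scalar minimizations.

Atanane, Mkhadri and Oualkacha (2026) develop this approach for distributed $L^k$-quantile regression. Their inner solver keeps its parameters fixed and refreshes the SCAD weights at every iteration. They point out that the available convergence results do not cover it, and they list its analysis as an open problem.

The obstacle is a general one. The usual proofs for nonconvex ADMM bound the change in the multiplier by the change in a primal block with a Lipschitz gradient (Li and Pong, 2015; Guo, Han and Wu, 2017; Wang, Yin and Zeng, 2019; Mei et al., 2026). For $k<2$ there is no such block.

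One line of work responds by changing the algorithm. Mirzaeifard et al. (2024) smooth the check loss and let the augmentation parameter grow. Atenas and Solodov (2026) use vanishing primal steps and diverging dual steps. For a smooth objective on a polyhedron, Zhang and Luo (2022) add an averaged proximal center and take a small dual step.

A second line adds assumptions on the problem. Barber and Sidky (2024) control averaged iterates under restricted strong convexity. The recent preprint arXiv:2612.33172 studies fixed-parameter ADMM with a Lipschitz continuous nonsmooth term and a subtransversality condition.

We analyze the algorithm as it stands, using the separability of the loss and the penalty. Let $\chi$ be as in the abstract, and put $\kappa=\chi\sqrt\zeta\ge1$. Our results are as follows.

1. Consider a separable convex loss and a separable convex penalty, plus a term with bounded, $L$-Lipschitz gradient. If the objective is bounded below and $\mu\ge(1+C_0\kappa^{-1/3})L\chi^2$, the stationarity residuals are square summable.
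2. For SCAD-penalized $L^k$-quantile regression, where $L=1/(a-1)$, the whole sequence then converges. This covers $1<k\le2$, and also $k=1$ without a linear correction. Boundedness of the iterates is proved, even when $p>n$.
3. For $1<k<2$ and every nonzero design, convergence fails for some responses, corrections and initial values when $\mu$ is slightly below $L\chi^2$.
4. In the setting of item 2, the condition $\mu\zeta\ge C_0L$ alone gives a bound on the long-run mean squared residual that does not involve $\chi$.

To our knowledge, matching bounds for each individual design were not previously available for nonconvex ADMM without a smooth block. The results cover the inner solver of Atanane et al. (2026) and a distributed solver for the pooled problem. They do not cover the outer loop of that paper, in which the correction changes.

Several ingredients are borrowed. The quadratic form in Lemma 1 comes from the convex theory (Chambolle and Pock, 2011; He and Yuan, 2012). Pairing a Moreau envelope with a global error bound follows Zhang and Luo (2022), although our averaged center appears only in the proof. The constant $\chi$ enters through a formula for weighted least squares (Ben-Tal and Teboulle, 1990). Using convexity at many time lags is in the spirit of Zames and Falb (1968) and Lessard, Recht and Packard (2016). The main new step is Lemma 2, which limits how fast the iterates can oscillate.

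Section 2 states the problem, Section 3 the algorithm, and Section 4 its distributed implementation. Section 5 contains the theorems and Section 6 a discussion. Proofs are in Appendix A, and three quoted results are stated in Appendix B.

## 2 Methodology

Let $X\in\mathbb R^{n\times p}$ be nonzero and let $Y\in\mathbb R^n$. Norms are Euclidean or spectral unless marked otherwise. For $0<\tau<1$ and $1\le k\le2$, put
$$\ell_{\tau,k}(s)=|\tau-\mathbf 1\{s<0\}|\,|s|^k,\qquad M_{\tau,k}(Z)=\frac1n\sum_{i=1}^n\ell_{\tau,k}(Z_i).$$
For $\lambda>0$ and $a>2$, the SCAD penalty is given by $\gamma_\lambda(0)=0$ and
$$\gamma_\lambda'(s)=\min\{\lambda,\,(a\lambda-s)_+/(a-1)\},\qquad s\ge0.$$
We consider the objective
$$M_{\tau,k}(Y-X\beta)+g^\top\beta+\sum_{l=1}^p\gamma_\lambda(|\beta_l|).\tag{2.1}$$
The choice $g=0$ gives the ordinary penalized estimator. In the surrogate loss of Atanane et al. (2026), $g$ is the difference between a global and a local gradient. For $k>1$, (2.1) is bounded below exactly when $g$ lies in the row space of $X$.

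Problem (2.1) is a special case of minimizing
$$F(\beta)=f(\beta)+M(Y-X\beta),\qquad f=\varphi+q,\tag{2.2}$$
with $\varphi$ and $M$ convex and $q$ differentiable. Write $\partial f=\partial\varphi+\nabla q$. A triple $(\beta,Z,h)$ is a Karush–Kuhn–Tucker (KKT) point if
$$X\beta+Z=Y,\qquad h\in\partial M(Z),\qquad X^\top h\in\partial f(\beta).$$
In that case every directional derivative of $F$ at $\beta$ is nonnegative.

The design enters our results through
$$\chi=\max\big\{\|X_{IJ}^{-1}\|:\ X_{IJ}\text{ is a nonsingular square submatrix of }X\big\}.\tag{2.3}$$

**Remark 1.** If $X$ has integer entries and all its minors are at most $D$ in absolute value, Cramer's rule gives $\chi\le D\min(n,p)$. In general, $\chi$ is not controlled by the singular values of $X$. For example, $X=(1,s)^\top$ with $0<s<1$ has $\chi=1/s$.

## 3 A Proximal Algorithm

Fix $\mu>0$ and $\zeta\ge\|X\|^2$, and let $\mathcal S(s,w)=\operatorname{sgn}(s)(|s|-w)_+$. The following is the inner solver of Atanane et al. (2026). The weights of the local linear approximation (Zou and Li, 2008) are updated inside the loop.

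**Algorithm 1.** From any $(\beta^0,Z^0,h^0)$, repeat for $t=0,1,\dots$
$$
\begin{aligned}
\beta_l^{t+1}&=\mathcal S\Big(\beta_l^t+\frac{[X^\top\{h^t+\mu(Y-X\beta^t-Z^t)\}-g]_l}{\mu\zeta},\ \frac{\gamma'_\lambda(|\beta_l^t|)}{\mu\zeta}\Big),\qquad l=1,\dots,p,\\
Z^{t+1}&=\arg\min_Z\Big\{M_{\tau,k}(Z)+\frac\mu2\|Z-(Y-X\beta^{t+1}+h^t/\mu)\|^2\Big\},\\
h^{t+1}&=h^t+\mu(Y-X\beta^{t+1}-Z^{t+1}).
\end{aligned}
$$

For problem (2.2), we keep the last two steps with $M$ in place of $M_{\tau,k}$. We write the first step as
$$\mu\zeta(\beta^{t+1}-\beta^t)+v^{t+1}=X^\top\{h^t+\mu(Y-X\beta^t-Z^t)\},\tag{3.1}$$
where $v^{t+1}$ is an approximate subgradient of $f$, as specified in Assumption 2.

The last two steps imply $h^t\in\partial M(Z^t)$ for $t\ge1$. We measure the other two KKT conditions by
$$\mathcal E_t^2=\operatorname{dist}\big(X^\top h^t,\partial f(\beta^t)\big)^2+\mu^2\zeta\,\|Y-X\beta^t-Z^t\|^2.$$

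## 4 Implementation

Suppose that the rows of the pooled data are split into blocks $(X_\nu,Y_\nu)$ on $V$ machines, and take $g=0$. Machine $\nu$ stores $Z_\nu$ and $h_\nu$, and sends the $p$-vector
$$X_\nu^\top\{h_\nu^t+\mu(Y_\nu-X_\nu\beta^t-Z_\nu^t)\}.$$
The center adds these vectors, performs the $\beta$-step and broadcasts $\beta^{t+1}$. The other two steps are local. One valid proximal constant is $\zeta=\sum_\nu\|X_\nu\|^2$.

For a given $\zeta$, this reproduces Algorithm 1 whatever the partition, as Wu, Jiang and Zhang (2023) observed for linearized ADMM. The theorems below, applied to the pooled design, therefore hold for any number of machines and any local sample sizes.

## 5 Convergence Theory

All statements are deterministic. We write $\kappa=\chi\sqrt\zeta$, so that $\kappa\ge1$, and $C_0\ge1$ denotes a sufficiently large universal constant.

**Assumption 1.**

(i) $\varphi(\beta)=\sum_l\varphi_l(\beta_l)$ and $M(Z)=\sum_iM_i(Z_i)$, with closed proper convex summands. Either $M$ is finite, or both $\varphi$ and $M$ are polyhedral.

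(ii) $\nabla q$ is $L$-Lipschitz, with $L>0$, and is bounded on the domain of $\varphi$.

(iii) $\inf F$ is finite.

**Assumption 2.** In (3.1), $v^t=s^t+e^t$, where $s^t\in\partial f(\beta^t)$, $\|e^t\|\le L\|\beta^t-\beta^{t-1}\|$ and $\sup_t\|e^t\|<\infty$.

**Assumption 3.** The objective is (2.1), and $L=1/(a-1)$. Either $1<k\le2$ and $g$ lies in the row space of $X$, or $k=1$ and $g=0$.

**Remark 2.** Assumption 2 covers the exact proximal step and the step that linearizes $q$. Under Assumption 3, Algorithm 1 satisfies Assumptions 1 and 2 with $\varphi=\lambda\|\cdot\|_1$. Indeed, $\gamma'_\lambda$ is bounded, $L$-Lipschitz and equal to $\lambda$ near zero. Soft thresholding gives $v_l^t=g_l+\gamma'_\lambda(|\beta_l^{t-1}|)\omega_l$, where $\omega_l$ is a subgradient of $|\cdot|$ at $\beta_l^t$. We take $s_l^t=g_l+\gamma'_\lambda(|\beta_l^t|)\omega_l$.

We begin with the general problem.

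**Theorem 1 (Stationarity without a smooth block).** *Let Assumptions 1 and 2 hold, and let*
$$\mu\ge(1+C_0\kappa^{-1/3})\,L\chi^2.\tag{5.1}$$
*Then, from every initial value, $\sum_{t\ge1}\mathcal E_t^2<\infty$, and every cluster point of $(\beta^t,Z^t,h^t)$ is a KKT point. In particular, $\min_{1\le j\le t}\mathcal E_j=o(t^{-1/2})$.*

Objective (2.1) is not coercive when $X$ has a kernel. Its iterates converge nonetheless.

**Theorem 2 (Convergence of the SCAD iterates).** *Under Assumption 3 and (5.1), the sequence $(\beta^t,Z^t,h^t)$ of Algorithm 1 has finite length and converges to a KKT point, for every $Y$ and every initial value.*

The next theorem shows that neither $\chi$ nor the leading constant in (5.1) can be improved.

**Theorem 3 (Failure below the threshold).** *Let $1<k<2$. Fix any $X\ne0$, $\zeta\ge\|X\|^2$, $\tau$, $\lambda$ and $a$, and put $\mu_0=\chi^2/(a-1)$. For every $\mu<\mu_0$ close enough to $\mu_0$, there are a vector $g$ in the row space of $X$ and a nonempty open set of responses with the following property. For each response in this set, Algorithm 1 has an initial value from which the iterates are bounded and $\beta^t$ does not converge.*

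*If $n>2p$ and every $p$ rows of $X$ are linearly independent, one can take $g=0$.*

Let $\mu_c$ be the infimum of those $\bar\mu>0$ such that Algorithm 1 converges for all $\mu>\bar\mu$, all $Y$, all $g$ in the row space, and all initial values. For $1<k<2$, Theorems 2 and 3 give
$$\frac{\chi^2}{a-1}\ \le\ \mu_c\ \le\ (1+C_0\kappa^{-1/3})\,\frac{\chi^2}{a-1}.\tag{5.2}$$

**Remark 3.** The two sides of (5.2) always agree up to a universal factor, and neither depends on $k$, $\tau$ or $\lambda$. Moreover, $\kappa$ is at least the ratio of the largest to the smallest nonzero $|X_{il}|$. For independent standard Gaussian entries, it follows that $(a-1)\mu_c/\chi^2\to1$ in probability as $np\to\infty$.

Since $\chi$ can be very large, we also give a guarantee for smaller $\mu$.

**Theorem 4 (A residual bound free of $\chi$).** *Let Assumption 3 hold and let $\mu\zeta\ge C_0L$. Run Algorithm 1 from any initial value.*

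(i) *If $1\le k<2$, then*
$$\limsup_{t\to\infty}\frac1t\sum_{j=1}^t\mathcal E_j^2\le\frac{C_0L}{n\mu}\Big(\frac{48L}{n\mu^2\zeta}\Big)^{2(k-1)/(2-k)}.$$

(ii) *If $k=2$ and $n\mu^2\zeta\ge48L$, then $\sum_{t\ge1}\mathcal E_t^2<\infty$.*

**Remark 4.** The natural scales are $n\mu$ and $\zeta/n$, and in these terms the bound is free of $n$ and $p$. For fixed $\zeta/n$, it decreases as $(n\mu)^{-(3k-2)/(2-k)}$. The exponent is $1$ at $k=1$ and $5$ at $k=3/2$.

## 6 Discussion

For separable losses, a Lipschitz gradient is not needed for the convergence of proximal ADMM. Its absence does change the size of a safe augmentation parameter. For expectiles, a condition on $\mu$, $\zeta$ and $n$ makes the residuals vanish. For every $1<k<2$, the worst square submatrix of the design decides.

Informally, two speeds are in competition. A fit that interpolates the rows $I$ with the columns $J$ makes the primal and dual variables rotate, and the slowest such rotation has angular speed about $1/\kappa$. The concavity of the penalty can sustain only speeds below about $\sqrt{L/(\mu\zeta)}$. These speeds coincide at $\mu=L\chi^2$.

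The results have limits. The limit in Theorem 2 is stationary, and need not be a global minimizer or the oracle estimator. The threshold is a worst case over responses and initial values, so typical data may tolerate a much smaller $\mu$. We have not computed $C_0$, and we do not claim that the exponent in Theorem 4 is optimal. Whether $\mu_c=\chi^2/(a-1)$ exactly remains open.

## Appendix A. Proofs

The letter $C$ denotes universal constants. The letter $K$ denotes constants that may depend on the problem and the initial value, but not on $t$. Relations between sequences are asserted for all large $t$.

**Rescaling.** Put
$$x=\sqrt{\mu\zeta}\,\beta,\quad z=\sqrt\mu\,Z,\quad y=h/\sqrt\mu,\quad A=X/\sqrt\zeta,\quad c=\sqrt\mu\,Y,\quad\epsilon=L/(\mu\zeta).$$
We regard $f,\varphi,q,F,M$ as functions of the new variables, and divide $v,s,e$ by $\sqrt{\mu\zeta}$. Then $\|A\|\le1$, the constant (2.3) of $A$ is $\kappa$, and $\epsilon$ replaces $L$ in Assumptions 1 and 2. Outside the proof of Theorem 3 we have $\epsilon\le1$.

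Write $\Delta_jw_t=w_t-w_{t-j}$ and $\Delta=\Delta_1$. Set
$$u_t=\Delta x_t,\qquad b_t=\Delta y_t,\qquad d_t^2=\|u_t\|^2+\|b_t\|^2.$$
The iteration becomes
$$v_t+u_t=A^\top(2y_{t-1}-y_{t-2}),\qquad b_t=c-Ax_t-z_t,\qquad y_t\in\partial M(z_t).\tag{A.1}$$
Consequently,
$$r_t:=s_t-A^\top y_t=-u_t-A^\top\Delta b_t-e_t,\qquad \mathcal E_t^2\le C\mu\zeta\,(d_t^2+d_{t-1}^2).\tag{A.2}$$
The function $\tilde f=f+\frac\epsilon2\|\cdot\|^2$ is convex, and $\sigma_t:=s_t+\epsilon x_t\in\partial\tilde f(x_t)$.

**Inequalities up to telescoping terms.** Call a real sequence $Q_t$ *local* if $|Q_t|\le K\sum_{|j|\le m}d_{t+j}^2$ for some $K$ and $m$. By (A.1), inner products of fixed-lag differences of $x,y,z,v,\sigma$ are local.

Write $\alpha_t\preceq\alpha'_t$ if $\alpha_t\le\alpha_t'+Q_t-Q_{t+1}$ for some local $Q$, and write $\simeq$ if equality holds. These relations are transitive, and they can be added and multiplied by positive constants. A local sequence satisfies $Q_{t+j}\simeq Q_t$ for each fixed $j$.

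For a vector sequence with $\|w_t\|^2$ local, and for $\alpha>0$, write
$$[w]\le\alpha\quad\text{if}\quad\|w_t\|^2\preceq\alpha^2\|u_t\|^2.$$
This property is invariant under time shifts. If also $[w']\le\alpha'$, Young's inequality gives
$$[w+w']\le\alpha+\alpha',\qquad\|w_t\|\,\|w_t'\|\preceq\alpha\alpha'\|u_t\|^2.$$
In particular, $[\Delta_jx]\le j$, $[\Delta_ju]\le2$, $[e]\le\epsilon$ and $[\Delta_je]\le2\epsilon$.

Finally, let $N(\xi,\eta)=\|\xi\|^2-2\langle\eta,A\xi\rangle+\|\eta\|^2$. Since $\|A\|\le1$,
$$N(\xi,\eta)\ge\max\{\|\xi-A^\top\eta\|^2,\ \|\eta-A\xi\|^2\}.\tag{A.3}$$

**Lemma 1.** *Under Assumptions 1 and 2, the following hold.*

(i) *For each $j\ge1$,*
$$\langle\Delta_j\sigma_t,\Delta_jx_t\rangle+\langle\Delta_jy_t,\Delta_jz_t\rangle+\tfrac12N(\Delta_ju_{t+1},\Delta_jb_t)\preceq3\epsilon j^2\|u_t\|^2,$$
*and the three terms on the left are nonnegative.*

(ii) *Suppose that $\Omega_{t+1}-\Omega_t\preceq\alpha-d_t^2$ for a constant $\alpha\ge0$, and that $\Omega_t\ge-K-Q_t$ for a local $Q$. Then $\sum_{j\le t}d_j^2\le\alpha t+K'$.*

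*Proof of Lemma 1.* (i) Put $\xi=\Delta_jx$ and $\eta=\Delta_jy$. By (A.1),
$$\Delta_jv_{t+1}=A^\top(\eta_t+\Delta\eta_t)-\Delta\xi_{t+1},\qquad\Delta_jz_t=-A\xi_t-\Delta\eta_t.$$
Pair these equations with $\xi_{t+1}$ and $\eta_t$, and add:
$$2\langle\Delta_jv_{t+1},\xi_{t+1}\rangle+2\langle\eta_t,\Delta_jz_t\rangle+N(\Delta\xi_{t+1},\Delta\eta_t)=N(\xi_t,\eta_{t-1})-N(\xi_{t+1},\eta_t).\tag{A.4}$$
The right side is $\simeq0$. Substitute $\Delta_jv=\Delta_j\sigma-\epsilon\xi+\Delta_je$. After division by two, the last two summands contribute at most $\epsilon(j^2+2j)\|u_t\|^2$ in the sense of $\preceq$. Nonnegativity follows from convexity and (A.3).

(ii) We first show that $d_t=O(t)$. Put $R_t^2=N(u_{t+1},b_t)$. Since
$$0\le\langle b_t,\Delta z_t\rangle=\langle b_t,b_{t-1}-Au_t\rangle-\|b_t\|^2,$$
(A.3) gives $\|b_t\|\le R_{t-1}$, and then $\|u_{t+1}\|\le R_t+R_{t-1}$. The vector $v_t$ is within a bounded distance of $\partial\varphi(x_t)$. Hence (A.4) with $j=1$ gives
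$$R_t^2-R_{t-1}^2\le K\|u_{t+1}\|\le K(R_t+R_{t-1}).$$
Thus $R_t\le R_{t-1}+K$, and $d_t=O(t)$.

Now let $S_t=\sum_{j\le t}d_j^2$. Summing the hypothesis and using that $S_t$ is nondecreasing, we find an integer $m\ge1$ and constants $K_1,K_2>0$ such that
$$S_t\le\alpha t+K_2+K_1(S_{t+m}-S_t).$$
The sequence $G_t=S_t-\alpha t-K_2-K_1\alpha m$ therefore satisfies $G_{t+m}\ge(1+1/K_1)G_t$. If $G_t>0$ for one large $t$, it grows exponentially along a subsequence. This contradicts $S_t=O(t^3)$. ∎

The next lemma controls the oscillation of the increments. The leading constant in part (ii) is what makes the threshold sharp.

**Lemma 2.** *Under Assumptions 1 and 2, the following hold.*

(i) *$[\Delta u]$, $[\Delta b]$ and $[r+u]$ are at most $C\sqrt\epsilon$.*

(ii) *For each integer $T\ge1$, there is a convex combination $\bar u_t$ of $u_t,\dots,u_{t-T}$, with weights independent of $t$, such that*
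$$[\Delta\bar u]\le(1+C/T)\sqrt\epsilon,\qquad[\bar u-u]\le CT\sqrt\epsilon.$$

*Proof of Lemma 2.* We start with an inequality for shifted differences. For $j\in\mathbb Z$, let
$$D_j(t)=\tilde f(x_{t-j})-\tilde f(x_t)-\langle\sigma_t,x_{t-j}-x_t\rangle\ge0.$$
For $j\ge1$ we have $D_j(t)+D_{-j}(t-j)=\langle\Delta_j\sigma_t,\Delta_jx_t\rangle$. So every $D_j$ is local, and $D_j\preceq3\epsilon j^2\|u_t\|^2$ by Lemma 1(i). Direct expansion gives
$$\langle\Delta_j\sigma_t,\Delta_jx_{t-i}\rangle=D_{i+j}(t)-D_i(t)-D_i(t-j)+D_{i-j}(t-j).$$
Therefore
$$\Sigma_i:=\sum_{j=1}^T\langle\Delta_j\sigma_t,\Delta_jx_{t-i}\rangle\simeq\sum_{m=i-T}^{i+T}D_m-(2T+1)D_i.$$
For $|i|\le2$, the right side differs from its value at $i=0$ by $-(2T+1)D_i$ and at most four terms $\pm D_m$ with $|m|\le T+2$. Hence $\pm(\Sigma_i-\Sigma_0)\preceq C\epsilon T^2\|u_t\|^2$. Since $\Sigma_0\ge0$,
$$-\sum_{|i|\le2}c_i\Sigma_i\preceq C\epsilon T^2\|u_t\|^2\qquad\text{whenever }|c_i|\le3\text{ and }\sum_ic_i\ge0.\tag{A.5}$$
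The same argument proves (A.5) with $(M,y,z)$ in place of $(\tilde f,\sigma,x)$.

(i) Put $w_t=\Delta b_{t-1}-A\Delta u_t$. Lemma 1(i) and (A.3) give $[w]\le\sqrt{6\epsilon}$. By (A.1), $\Delta^2z_t=w_t-\Delta b_t$, and so
$$\|\Delta b_t\|^2\le\|w_t\|^2-2\langle\Delta^2y_t,\Delta^2z_t\rangle.$$
Apply (A.5) to $(y,z)$ with $T=1$ and $(c_{-1},c_0,c_1)=(-1,2,-1)$. This gives $[\Delta b]\le C\sqrt\epsilon$.

Lemma 1(i) and (A.3) also give $[\Delta u_{t+1}-A^\top\Delta b_t]\le\sqrt{6\epsilon}$, which bounds $[\Delta u]$. The bound on $[r+u]$ follows from (A.2).

(ii) Write $\tilde w_t=2w_{t-1}-w_{t-2}$. Fix $j$, and let $\xi,\eta,\theta,\omega$ be the lag-$j$ differences of $x,y,z,v$. By (A.1),
$$A^\top\tilde\eta_t=\omega_t+\Delta\xi_t,\qquad\tilde\theta_t=-A\tilde\xi_t-\Delta\tilde\eta_t.$$
Pair the second equation with $\tilde\eta_t+\tilde\eta_{t-1}$ and substitute the first. We have $\Delta\|\tilde\eta_t\|^2\simeq0$ and $\langle\xi_t-\xi_{t-2},\tilde\xi_t\rangle\simeq\frac12\|\xi_t-\xi_{t-2}\|^2$. Hence
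$$\tfrac12\|\xi_t-\xi_{t-2}\|^2\simeq-\langle\omega_t+\omega_{t-1},\tilde\xi_t\rangle-\langle\tilde\eta_t+\tilde\eta_{t-1},\tilde\theta_t\rangle.\tag{A.6}$$
Here $[\omega-\Delta_j\sigma]\le\epsilon(j+2)$. Also $[\tilde\xi]\le j+2$, because $\tilde\xi_t=\xi_{t-1}+\Delta_ju_{t-1}$. Replacing $\omega$ by $\Delta_j\sigma$ in (A.6) therefore costs at most $2\epsilon(j+2)^2\|u_t\|^2$.

Now sum over $j\le T$. After time shifts, both remaining inner products have the form (A.5). For $(\sigma,x)$ the coefficients are $(c_0,c_1,c_2)=(2,1,-1)$. For $(y,z)$ they are $(c_{-2},c_{-1},c_0,c_1)=(-2,3,3,-2)$. With $B_T=\sum_{j\le T}j^2\ge T^3/3$, we obtain
$$\sum_{j=1}^T\tfrac14\|\Delta_j(u_t+u_{t-1})\|^2\preceq\epsilon(B_T+CT^2)\|u_t\|^2.\tag{A.7}$$
Define
$$\bar u_t=\sum_{j=1}^T\frac{j^2}{B_T}\cdot\frac{\Delta_j(x_t+x_{t-1})}{2j}.$$
This is a convex combination of $u_t,\dots,u_{t-T}$. Jensen's inequality and (A.7) bound $[\Delta\bar u]$. Part (i) bounds $[\bar u-u]$. ∎

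The following lemma is the only place in the proof of Theorem 1 that uses separability.

**Lemma 3.** *Let $\rho>0$. Suppose that*
$$A\xi+\theta=b,\qquad A^\top\eta=\omega+\rho\xi+\pi,$$
*where $\eta_i\theta_i\ge0$ for all $i$ and $\omega_l\xi_l\ge0$ for all $l$. Then $\|\xi\|\le\kappa\|b\|+\|\pi\|/\rho$.*

*Proof of Lemma 3.* Replacing $(\theta,\xi)$ by $(\theta+s\eta,\xi+s\omega)$, with $s>0$, changes $b$ and $\pi$ by $O(s)$. By letting $s\downarrow0$ at the end, we may assume that $\theta_i=0$ implies $\eta_i=0$, and that $\xi_l=0$ implies $\omega_l=0$.

Then $\eta=W\theta$ and $\omega+\rho\xi=D\xi$ for diagonal matrices with $W_{ii}\ge0$ and $D_{ll}\ge\rho$. Thus
$$\xi=(A^\top WA+D)^{-1}A^\top Wb-(A^\top WA+D)^{-1}\pi.$$
The second term has norm at most $\|\pi\|/\rho$. The first is the weighted least squares solution of the $n+p$ equations $A\xi=b$, $\xi=0$.

By Cramer's rule and the Cauchy–Binet formula, that solution is a convex combination of the exact solutions of the nonsingular $p\times p$ subsystems (Ben-Tal and Teboulle, 1990). The weight of a subsystem is proportional to its squared determinant times the product of its row weights. Each exact solution is either zero or of the form $\xi_J=A_{IJ}^{-1}b_I$, $\xi_{J^c}=0$. Its norm is at most $\kappa\|b\|$. ∎

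Let $\mathcal L(x,z,y)=f(x)+M(z)+\langle y,c-Ax-z\rangle$ and $\mathcal L_t=\mathcal L(x_t,z_t,y_t)$. By convexity of $\tilde f$ and $M$, for all $x$ and $z$,
$$\mathcal L(x,z,y_t)\ge\mathcal L_t+\langle r_t,x-x_t\rangle-\tfrac\epsilon2\|x-x_t\|^2.\tag{A.8}$$

**Lemma 4.** *Under Assumptions 1 and 2,*
$$\pm\big(\mathcal L_{t+1}-\mathcal L_t+\|u_t\|^2-\|b_t\|^2\big)\preceq C\sqrt\epsilon\,\|u_t\|^2.$$

*Proof of Lemma 4.* Apply (A.8) at time $t$ to $(x_{t+1},z_{t+1})$, and at time $t+1$ to $(x_t,z_t)$. This gives
$$\mathcal L_{t+1}-\mathcal L_t\ge\|b_{t+1}\|^2+\langle r_t,u_{t+1}\rangle-\tfrac\epsilon2\|u_{t+1}\|^2,$$
$$\mathcal L_{t+1}-\mathcal L_t\le\langle b_{t+1},b_t\rangle+\langle r_{t+1},u_{t+1}\rangle+\tfrac\epsilon2\|u_{t+1}\|^2.$$
Now use Lemma 2(i) and $\langle b_{t+1},b_t\rangle\preceq\|b_t\|^2$. ∎

### Proof of Theorem 1

Put $\delta=\epsilon^{1/6}$. Assume for now that $\delta\le1/2$ and $\kappa\sqrt\epsilon\le1$; both are checked below. Take $\rho=\delta^4$ and $T=\lceil1/\delta\rceil$. With $\bar u_t$ from Lemma 2, define
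$$\bar x_t=x_t-\bar u_t/\rho,\qquad P_t=\min_x\Big\{F(x)+\frac\rho2\|x-\bar x_t\|^2\Big\}.$$
Since $\rho>\epsilon$, there is a unique minimizer $\hat x_t$. Put $\hat z_t=c-A\hat x_t$. The subdifferential sum rule holds under Assumption 1(i). So there are $\hat s_t\in\partial f(\hat x_t)$ and $\hat y_t\in\partial M(\hat z_t)$ with
$$\hat s_t-A^\top\hat y_t=\rho(\bar x_t-\hat x_t).\tag{A.9}$$

Apply Lemma 3 with $\xi_t=\hat x_t-x_t$, $\theta=\hat z_t-z_t$, $\eta=\hat y_t-y_t$, $b=b_t$ and
$$\pi=r_t+\bar u_t+\nabla q(\hat x_t)-\nabla q(x_t).$$
Here $\omega$ is the difference of the two subgradients of $\varphi$. The sign conditions hold because $\varphi$ and $M$ are separable and convex. We obtain
$$(1-\delta^2)\|\xi_t\|\le\kappa\|b_t\|+\|r_t+\bar u_t\|/\rho.\tag{A.10}$$

Put $w_t=\rho\Delta\bar x_{t+1}=\rho u_{t+1}-\Delta\bar u_{t+1}$. Using $\hat x_t$ as a trial point for $P_{t+1}$ gives
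$$P_{t+1}-P_t\le-\langle\bar u_t,u_{t+1}\rangle+\frac1\rho\langle\bar u_t,\Delta\bar u_{t+1}\rangle+\frac{\|w_t\|^2}{2\rho}+\|\xi_t\|\,\|w_t\|.\tag{A.11}$$
Since $\sqrt\epsilon=\delta^3$, Lemma 2 gives
$$[w]\le(1+C\delta)\sqrt\epsilon,\qquad[\bar u_t-u_{t+1}]\le C\delta^2,\qquad[r+\bar u]\le C\delta^2.$$
The first term of (A.11) is therefore $\preceq(-1+C\delta^2)\|u_t\|^2$. The second is at most $(\|\bar u_{t+1}\|^2-\|\bar u_t\|^2)/(2\rho)\simeq0$. The third is $\preceq C\delta^2\|u_t\|^2$. For the fourth, use (A.10) together with
$$\kappa\|b_t\|\,\|w_t\|\le\frac{\kappa\sqrt\epsilon}2\Big(\|b_t\|^2+\frac{\|w_t\|^2}\epsilon\Big)\preceq\frac{\kappa\sqrt\epsilon+C\delta}2\,d_t^2$$
and $\|r_t+\bar u_t\|\,\|w_t\|/\rho\preceq C\delta\|u_t\|^2$. Altogether,
$$2(P_{t+1}-P_t)\preceq-2\|u_t\|^2+(\kappa\sqrt\epsilon+C\delta)\,d_t^2.$$
By Lemma 4, the potential $\Phi_t=2P_t-\mathcal L_t$ satisfies
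$$\Phi_{t+1}-\Phi_t\preceq-c_1d_t^2,\qquad c_1=1-\kappa\sqrt\epsilon-C_1\delta,\tag{A.12}$$
for a universal $C_1\ge2$.

Choose $C_0$ so that $(1+C_1s)^6<1+C_0s$ for $0<s\le1$. Condition (5.1) says that $\kappa^2\epsilon(1+C_0\kappa^{-1/3})\le1$. Hence $\kappa\sqrt\epsilon\le1$ and
$$\kappa\sqrt\epsilon+C_1\delta\le(\kappa^2\epsilon)^{1/6}(1+C_1\kappa^{-1/3})<1.$$
This proves that $c_1>0$, and also that $\delta\le1/2$.

Finally, (A.8) at $(\hat x_t,\hat z_t)$ gives
$$P_t-\mathcal L_t\ge-\|r_t\|\,\|\xi_t\|-\tfrac\epsilon2\|\xi_t\|^2.\tag{A.13}$$
The right side is local by (A.10), and $P_t\ge\inf F$. Lemma 1(ii), with $\Omega=\Phi/c_1$ and $\alpha=0$, gives $\sum d_t^2<\infty$. The theorem follows from (A.2) and the closedness of the graphs of $\partial f$ and $\partial M$. ∎

### Proof of Theorem 2

We adapt the finite-length argument of Attouch, Bolte and Svaiter (2013). Since $d_t\to0$, every local sequence tends to zero. By (A.12), there is a local $Q$ such that $E_t=\Phi_t+Q_t$ satisfies
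$$E_{t+1}\le E_t-c_1d_t^2.$$
By (A.13), $E_t$ has a finite limit $E_\infty$, and $P_t$ is bounded above. Under Assumption 3, $F(x)\to\infty$ as $\|Ax\|\to\infty$. Thus $A\hat x_t$ is bounded. Since $\xi_t\to0$ and $b_t\to0$, so are $Ax_t$, $z_t$ and $\hat z_t$. Hence $y_t$ and $\hat y_t$ are bounded too.

*A uniform Łojasiewicz inequality.* Put $\bar\lambda=a\lambda\sqrt{\mu\zeta}$. Given $x$, consider the points $x'$ with
$$Ax'=Ax,\qquad x_l'=x_l\ \text{ if }|x_l|\le\bar\lambda,\qquad\operatorname{sgn}(x_l)\,x_l'\ge\bar\lambda\ \text{ otherwise}.$$
The penalty is flat from $\bar\lambda$ on, and the linear term depends only on $Ax$. So $\mathcal L$ and $\partial\mathcal L$ are the same at $(x',z,y)$ as at $(x,z,y)$. There are finitely many constraint patterns, so Lemma 6 provides such an $x'$ with $\|x'\|\le K(1+\|Ax\|)$.

All the points $(x_t,z_t,y_t)$ and $(\hat x_t,\hat z_t,\hat y_t)$ thus have representatives in one compact set. Cover it by finitely many neighborhoods from Lemma 5. We obtain a finite set $\mathcal V\subset\mathbb R$ and an exponent $\vartheta\in[1/2,1)$ such that, at all these points,
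$$\operatorname{dist}(\mathcal L,\mathcal V)^\vartheta\le K\operatorname{dist}(0,\partial\mathcal L).$$

*Finite length.* At the two points, $\partial\mathcal L$ contains $(r_t,0,b_t)$ and $(\rho(\bar x_t-\hat x_t),0,0)$, respectively. Both have norm at most $KW_t$, where $W_t=\sum_{|j|\le m}d_{t+j}$ and $m$ is fixed and large. Also
$$P_t=\mathcal L(\hat x_t,\hat z_t,\hat y_t)+O(W_t^2),\qquad Q_t=O(W_t^2).$$
Hence $E_t$ is within $KW_t^{1/\vartheta}$ of the finite set $\{2v-v':v,v'\in\mathcal V\}$. Its limit belongs to this set and is eventually the nearest point. Therefore $(E_t-E_\infty)^\vartheta\le KW_t$.

If $E_t=E_\infty$ for some large $t$, the increments vanish from then on. Otherwise put $\Gamma_t=(E_t-E_\infty)^{1-\vartheta}$. Concavity gives $d_t^2\le KW_t(\Gamma_t-\Gamma_{t+1})$, and so
$$d_t\le\frac{W_t}{4m+2}+K(\Gamma_t-\Gamma_{t+1}).$$
Summing, and using that $d_t$ is bounded, gives $\sum d_t<\infty$. Since $\Delta z_t=-Au_t-\Delta b_t$, the whole sequence has finite length. Its limit is a KKT point by Theorem 1. ∎

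### Proof of Theorem 3

We construct a fixed point that is attracting at $\mu_0$ in a limiting problem and unstable below $\mu_0$. Slightly below $\mu_0$, nearby orbits remain trapped, but almost none of them converges.

*Step 1: the instance.* Let $X_{IJ}$ attain (2.3). Let $\phi$ be the inverse of $\ell'_{\tau,k}/n$, applied coordinatewise, so that $Z^t=\phi(h^t)$ for $t\ge1$. On each half-line, $\phi(s)$ is a positive multiple of $\operatorname{sgn}(s)|s|^\alpha$, where $\alpha=1/(k-1)>1$. Thus $\phi$ is $C^1$, $\phi'(0)=0$, and $\phi'(s)\to\infty$ as $|s|\to\infty$.

The columns in $J$ are nonzero. Hence the row space contains a vector $\varsigma$ with $\|\varsigma\|_\infty<\lambda$ and $\varsigma_l\ne0$ for $l\in J$. Define $\beta^\star$ by $\beta^\star_{J^c}=0$ and
$$\operatorname{sgn}(\beta_l^\star)\,\gamma'_\lambda(|\beta_l^\star|)=\varsigma_l,\qquad l\in J.$$
Then $\lambda<|\beta_l^\star|<a\lambda$ on $J$. For a large $R$, choose $h^\star$ with $h_I^\star=0$ and $|h_i^\star|\ge R$ for $i\notin I$. Set
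$$Y^\star=X\beta^\star+\phi(h^\star),\qquad g=X^\top h^\star-\varsigma.$$
The vector $g$ lies in the row space.

Suppose that $n>2p$ and every $p$ rows are independent. Then there are at least $p+1$ rows outside $I$. They span $\mathbb R^p$ and satisfy a linear relation with all coefficients nonzero. We can therefore solve $X^\top h^\star=\varsigma$ with $h_I^\star=0$, and add a large multiple of this relation. This gives $g=0$.

*Step 2: the local map.* Use the state
$$\xi=\sqrt\zeta\,(\beta^{t+1}-\beta^\star)_J,\qquad\eta=(h^t-h^\star)/\mu,$$
with $\beta^{t+1}_{J^c}=0$. Applying the $Z$- and $h$-steps to such a state produces an initial value for Algorithm 1.

Let $\Pi_i$ be the inverse of $s\mapsto s+\phi(h_i^\star+\mu s)-\phi(h_i^\star)$, so that $0<\Pi_i'\le1$. Let $A_J$ consist of the columns of $A$ in $J$. Define $\mathcal T(\xi,\eta)=(\xi^+,\eta^+)$ by
$$\eta^+=\Pi(\eta-A_J\xi+Y-Y^\star),\qquad\xi^+=(1+\epsilon)\xi+A_J^\top(2\eta^+-\eta).\tag{A.14}$$
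There is a closed ball $U$ about zero, independent of $R$, on which $\mathcal T$ is one step of the algorithm whenever $\mu$ is near $\mu_0$ and $Y-Y^\star$ is small. Indeed, the coordinates in $J$ keep their signs and stay in the concave part of the penalty. The others are thresholded to zero because $\|\varsigma\|_\infty<\lambda$.

The Jacobian of $\mathcal T$ is nonsingular everywhere. A vector $(\dot\xi,\dot\eta)$ in its kernel satisfies $\dot\eta=A_J\dot\xi$ and $\{(1+\epsilon)\mathbb I-A_J^\top A_J\}\dot\xi=0$, and so it vanishes.

As $R\to\infty$, the functions $\Pi_i$ with $i\notin I$ tend to zero in $C^1$ on bounded sets, uniformly for $\mu$ near $\mu_0$. Let $\mathcal T_\mu^\infty$ be the map (A.14) with these functions set to zero and with $Y=Y^\star$.

*Step 3: the limiting recursion.* Under $\mathcal T_\mu^\infty$, the part $\eta_{I^c}$ vanishes after one step. Write $\eta_t$ for the part in $I$, and put
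$$\phi_t=\phi(\mu\eta_t),\qquad G=A_{IJ}A_{IJ}^\top,\qquad\Theta=G-\epsilon\mathbb I.$$
The eigenvalues of $G$ lie in $[\kappa^{-2},1]$, and the smallest equals $\kappa^{-2}$. The first equation of (A.14) reads $A_{IJ}\xi=\eta-\eta^+-\phi(\mu\eta^+)$. It lets us take $w_t=(\eta_t,\eta_{t-1})$ as the state. Eliminating $\xi$ gives
$$\Delta\eta_{t+1}=(\mathbb I-\Theta)\Delta\eta_t-G\eta_t+(1+\epsilon)\phi_t-\phi_{t+1}.\tag{A.15}$$
The nonlinear terms are $O(\|w_t\|^\alpha)$. For an eigenvalue $\gamma$ of $G$, the linear part has characteristic polynomial
$$\Lambda^2-(2+\epsilon-2\gamma)\Lambda+(1+\epsilon-\gamma).$$
Its values at $1$ and $-1$ are $\gamma>0$ and $4+2\epsilon-3\gamma>0$. In particular, $1$ is never a root. If $\gamma>\epsilon$, the constant term lies in $(0,1)$, and both roots are inside the unit circle. If $\mu<\mu_0$, then $\epsilon>\kappa^{-2}$, and the smallest $\gamma$ gives a root outside the unit circle.

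*Step 4: zero is asymptotically stable for $\mathcal T_{\mu_0}^\infty$.* Now $\epsilon=\kappa^{-2}\le1$, and the eigenvalues of $\Theta$ lie in $[0,1)$. Define
$$H(w_t)=\|\Delta\eta_t\|^2+\langle\eta_t,G\eta_{t-1}\rangle-\tfrac12\langle\Delta\eta_t,\Theta\Delta\eta_t\rangle.$$
This form is at least $\frac14\|\Delta\eta_t\|^2+\frac\epsilon4\|\eta_t+\eta_{t-1}\|^2$, so it is positive definite. Pair (A.15) with $\pi_t=\eta_{t+1}-\eta_{t-1}$:
$$H(w_{t+1})-H(w_t)=-\tfrac12\langle\pi_t,\Theta\pi_t\rangle+\langle(1+\epsilon)\phi_t-\phi_{t+1},\pi_t\rangle.$$
Up to a telescoping term, the last inner product equals $\langle\phi_{t+1},(1+\epsilon)\pi_{t+1}-\pi_t\rangle$.

Let $w_t^s$ be the projection of both components of $w_t$ onto the range of $\Theta$. For $j=t$ and $j=t+1$, (A.15) gives
$$\eta_{j+1}+\eta_{j-1}=(2-\epsilon)\eta_j+O(\|w_t^s\|+\|w_t\|^\alpha).$$
Eliminating $\eta_{t-1}$ and $\eta_t$, we find
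$$(1+\epsilon)\pi_{t+1}-\pi_t=3\epsilon\Delta\eta_{t+2}-2\epsilon(1-\epsilon)\eta_{t+1}+O(\|w_t^s\|+\|w_t\|^\alpha).$$
We have $\langle\phi_{t+1},\eta_{t+1}\rangle\ge0$. Let $\Psi$ satisfy $\Psi(0)=0$ and $\nabla\Psi(\eta)=\phi(\mu\eta)$. Since $\phi(s)-\phi(s')\ge(s-s')^\alpha/K$ for $s\ge s'$,
$$\langle\phi_{t+1},\Delta\eta_{t+2}\rangle\le\Psi(\eta_{t+2})-\Psi(\eta_{t+1})-\|\Delta\eta_{t+2}\|^{1+\alpha}/K.$$
At the cost of another telescoping term, replace $\|\Delta\eta_{t+2}\|^{1+\alpha}$ by its average with $\|\Delta\eta_{t+3}\|^{1+\alpha}$.

For small $w_t$ we have $\|\Delta\eta_{t+2}\|+\|\Delta\eta_{t+3}\|\ge\|w_t\|/K$. It suffices to check this for the linear recursion. If both differences vanish, then $G\eta_{t+2}=0$, so $w_{t+2}=0$. Since $\mathbb I-\Theta$ is invertible, this forces $w_t=0$.

Collect the telescoping terms in a continuous function $\Upsilon(w)=O(\|w\|^{1+\alpha})$. For small $w_t$, we have shown that
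$$(H+\Upsilon)(w_{t+1})-(H+\Upsilon)(w_t)\le-\frac{\|w_t\|^{1+\alpha}}K+K\|w_t\|^\alpha\|w_t^s\|+K\|w_t\|^{2\alpha}.$$
By Step 3, the linear recursion for $w^s$ has spectral radius below one. So there is a nonnegative quadratic form $H^s$ with
$$H^s(w_{t+1}^s)-H^s(w_t^s)\le-\|w_t^s\|^2+K\|w_t\|^{2\alpha}.$$
Since $2\alpha>1+\alpha$, the sum $H+\Upsilon+H^s$ is a strict Lyapunov function near zero.

*Step 5: perturbation.* The number $1$ is not an eigenvalue of $D\mathcal T_{\mu_0}^\infty(0)$. Shrink $U$ so that $\mathcal T-\mathrm{id}$ is injective on $U$ for every map $\mathcal T$ close enough to $\mathcal T_{\mu_0}^\infty$ in $C^1(U)$.

By Step 4, there are a smaller closed ball $U_0$ and an integer $m$ such that the first $m$ images of $U_0$ under $\mathcal T_{\mu_0}^\infty$ lie in the interior of $U$, and the $m$-th lies in the interior of $U_0$. These inclusions persist for uniformly close maps. Under any such map, orbits from $U_0$ stay in $U$ forever.

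Fix $\mu<\mu_0$ close to $\mu_0$, and then take $R$ large. For $Y=Y^\star$, zero is the only fixed point of (A.14) in $U$. By Step 3 and continuity, its Jacobian has an eigenvalue outside the unit circle. By the implicit function theorem, there is still exactly one fixed point in $U$, with the same property, for all $Y$ near $Y^\star$.

By Lemma 7, almost every orbit from $U_0$ fails to converge to this point. Such an orbit is bounded and has no limit.

Finally, suppose that $\beta^t\to\beta^\infty$ along such an orbit. Take coordinatewise upper and lower limits in
$$h^{t+1}+\mu\phi(h^{t+1})=h^t+\mu(Y-X\beta^{t+1}).$$
Both limits solve $\phi(h)=Y-X\beta^\infty$. Hence $h^t$ converges too, which is a contradiction. ∎

### Proof of Theorem 4

For $C_0$ large, the condition $\epsilon\le1/C_0$ and Lemma 4 give
$$\Delta\mathcal L_t\preceq\|b_t\|^2-\tfrac34\|u_t\|^2.\tag{A.16}$$

(i) Define $\varrho>0$ by $\varrho^{2-k}=48\epsilon/(n\mu)$. Split each score $nh_i^t\in\partial\ell_{\tau,k}(Z_i^t)$ into its projection onto $[\ell'_{\tau,k}(-\varrho),\ell'_{\tau,k}(\varrho)]$ and a remainder. This gives $y_t=y_t^\flat+y_t^\sharp$, where
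$$\|y_t^\flat\|^2\le B:=4\varrho^{2k-2}/(n\mu).$$
Each coordinate of $y_t^\sharp$ is a function of the same coordinate of $z_t$, with Lipschitz constant at most $2\varrho^{k-2}/(n\mu)=1/(24\epsilon)$. The coordinatewise products of $b_t$ and $\Delta z_t$ are nonnegative. So Lemma 1(i) yields
$$\langle b_t,\Delta y_t^\sharp\rangle\le\frac{\langle b_t,\Delta z_t\rangle}{24\epsilon}\preceq\tfrac18\|u_t\|^2.$$
By Lemma 2(i) and Young's inequality,
$$\langle b_t,\Delta y_t^\flat\rangle-\Delta\langle b_t,y_t^\flat\rangle=-\langle\Delta b_t,y_{t-1}^\flat\rangle\preceq\tfrac18\|u_t\|^2+C\epsilon B.$$
Adding these bounds gives
$$\|b_t\|^2-\Delta\langle b_t,y_t^\flat\rangle\preceq\tfrac14\|u_t\|^2+C\epsilon B.$$
Together with (A.16), this shows that $\Omega_t=4(\mathcal L_t-2\langle b_t,y_t^\flat\rangle)$ satisfies
$$\Omega_{t+1}-\Omega_t\preceq C\epsilon B-d_t^2.$$

It remains to bound $\Omega_t$ below. Assumption 3 and $Ax_t=c-z_t-b_t$ give
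$$f(x_t)+M(z_t)\ge\|z_t\|^k/K-K(1+\|b_t\|).$$
Also $\|y_t\|\le K(1+\|z_t\|^{k-1})$. Young's inequality then gives $\Omega_t\ge-K(1+\|b_t\|^2)$. By Lemma 1(ii) and (A.2),
$$\limsup_{t\to\infty}\frac1t\sum_{j=1}^t\mathcal E_j^2\le C\mu\zeta\epsilon B=CLB,$$
which is the stated bound.

(ii) Take $y^\flat=0$ and $B=0$. Each coordinate of $y_t$ is a Lipschitz function of the same coordinate of $z_t$, with constant at most $2/(n\mu)\le1/(24\epsilon)$. The same argument gives $\sum d_t^2<\infty$. ∎

## Appendix B. Three auxiliary lemmas

**Lemma 5.** *Let $\mathcal G$ be locally Lipschitz and definable in the real field expanded by the real power functions. Let $\partial\mathcal G$ be its Clarke subdifferential. Every point $w_0$ has a neighborhood on which*
$$|\mathcal G(w)-\mathcal G(w_0)|^\vartheta\le K\operatorname{dist}(0,\partial\mathcal G(w)),$$
*for some $K>0$ and $\vartheta\in[1/2,1)$.*

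This is the nonsmooth Kurdyka–Łojasiewicz inequality of Bolte et al. (2007). The desingularizing function can be taken to be a power because the structure is o-minimal and polynomially bounded (Miller, 1994). The Lagrangian of (2.1) is definable in this structure for every real $k\in[1,2]$.

**Lemma 6 (Hoffman, 1952).** *For every matrix $G$ there is a constant $K$ such that each nonempty polyhedron $\{x:Gx\le b\}$ contains a point of norm at most $K\|b\|$.*

**Lemma 7 (Lee et al., 2019).** *Let $\mathcal T:\mathbb R^d\to\mathbb R^d$ be $C^1$, with nonsingular Jacobian everywhere. Call a fixed point unstable if the Jacobian there has an eigenvalue of modulus greater than one. The points whose orbits converge to an unstable fixed point form a Lebesgue null set.*

## References

Atanane, A., Mkhadri, A., Oualkacha, K. (2026). Efficient and robust variable selection in large-scale data via $L^k$-quantile regression with distributed computation and inference. arXiv:2611.37812.

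Atenas, F., Solodov, M. (2026). Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity. arXiv:2611.35197.

Attouch, H., Bolte, J., Svaiter, B. F. (2013). Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137.

Barber, R. F., Sidky, E. Y. (2024). Convergence for nonconvex ADMM, with applications to CT imaging. *J. Mach. Learn. Res.* 25.

Ben-Tal, A., Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139.

Bolte, J., Daniilidis, A., Lewis, A., Shiota, M. (2007). Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18.

Chambolle, A., Pock, T. (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40.

Fan, J., Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96.

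*Fixed-parameter ADMM for nonconvex nonsmooth optimization* (2026). arXiv:2612.33172.

Gu, Y., Fan, J., Kong, L., Ma, S., Zou, H. (2018). ADMM for high-dimensional sparse penalized quantile regression. *Technometrics* 60.

Guo, K., Han, D., Wu, T. (2017). Convergence of alternating direction method for minimizing sum of two nonconvex functions with linear constraints. *Int. J. Comput. Math.* 94.

He, B., Yuan, X. (2012). Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.* 5.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.

Koenker, R., Bassett, G. (1978). Regression quantiles. *Econometrica* 46.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Math. Program.* 176.

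Lessard, L., Recht, B., Packard, A. (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26.

Li, G., Pong, T. K. (2015). Global convergence of splitting methods for nonconvex composite optimization. *SIAM J. Optim.* 25.

Mei, S., Ke, C., Lou, Y., Ahn, M. (2026). ADMM and linearized ADMM for weakly convex minimization. arXiv:2609.12167.

Miller, C. (1994). Expansions of the real field with power functions. *Ann. Pure Appl. Logic* 68.

Mirzaeifard, R., Venkategowda, N. K. D., Gogineni, V. C., Werner, S. (2024). Smoothing ADMM for sparse-penalized quantile regression with non-convex penalties. *IEEE Open J. Signal Process.* 5.

Newey, W. K., Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica* 55.

Wang, Y., Yin, W., Zeng, J. (2019). Global convergence of ADMM in nonconvex nonsmooth optimization. *J. Sci. Comput.* 78.

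Wu, X., Jiang, J., Zhang, Z. (2023). Partition-insensitive parallel ADMM algorithm for high-dimensional linear models. Preprint.

Zames, G., Falb, P. L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6.

Zhang, J., Luo, Z.-Q. (2022). A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization. *SIAM J. Optim.* 32.

Zou, H., Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.* 36.
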